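\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\wb}{\omega_{\rm b}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\sat}{\operatorname{sat}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\begin{document}

\title{A Short Proof of the Voltage Regulation and Current-Limiting Guarantees for Deadzone-Adapted Grid-Forming Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rathnayake and Geng recently analyzed an adaptive backstepping grid-forming controller, with and without a current-limiting safety filter, for an averaged inverter connected to a bounded grid voltage through an unknown line with positive resistance and inductance. This paper gives a short, self-contained proof of all their theorems. Without the filter, and with a finite saturation level in the reactive-power channel, all states are bounded and the voltage errors approach an assignable residual set. With the filter, and with an initial current within the limit, the limit is never exceeded and the physical states are bounded. The proof has two ingredients. A rotation removes the inverter frequency from the circuit equations, so one estimate for stable linear systems covers the line, the capacitor, and the power filters. One Lyapunov function, linear minus logarithmic in the adaptive gains, covers the adaptation whether the safety filter is active or not. It replaces an imported gain lemma, Barbalat's lemma, and an induction over current-limiting episodes. It also weakens a hypothesis: the gains are bounded along every filtered trajectory with finite total activation time, even if there are infinitely many activations.
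\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{grid-forming} (GFM) inverter has two duties that compete during a fault. It must hold the voltage at its point of common coupling (PCC) near a reference, commonly set by droop laws \cite{chandorkar}. It must also keep its current below the rating of its semiconductors \cite{baeckeland}. Control barrier functions (CBFs) \cite{ames} give priority to the second duty by correcting the voltage command when it threatens a constraint; see \cite{RG,afshari} for recent GFM designs of this kind.

Rathnayake and Geng \cite{RG} obtained global guarantees for such a design without knowledge of the line parameters or of a bound on the grid voltage. Their controller, called DADS-BS, joins backstepping (BS) with the deadzone-adapted disturbance suppression (DADS) method of Karafyllis and Krstic \cite{KK,KKA,KKbook}. For the nominal loop they prove boundedness and practical voltage regulation \cite[Thms.~1 and~2]{RG}. With a CBF safety filter they prove the current limit and boundedness of the physical states \cite[Thm.~4, Prop.~1]{RG}. Their final result adds boundedness of the adaptive gains, provided that both the number and the total length of the filter activations are finite \cite[Thm.~5]{RG}.

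These results are proved in \cite{RG} by several separate arguments. The power filters are diagonalized. The line receives one storage function, and the capacitor together with the line receives another, whose cross term is tuned against five Young inequalities. The nominal gain bound rests on \cite[Lemma~4.1]{KKbook}, and convergence on Barbalat's lemma; recent DADS work follows the same route \cite{KAK}. Under current limiting, the gain lemma is restarted after each activation and the resulting bounds are composed by induction. This last step is why the number of activations enters.

This paper proves the same results, for the same controller, with the following simplifications.

\textit{1) One linear estimate (Lemma~\ref{lem:lin}):} In a stationary frame the circuit is time invariant, whatever the inverter frequency does. The line, the capacitor--line pair, and the power filters are then Hurwitz systems of order at most two, and variation of constants bounds them all.

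\textit{2) One Lyapunov function for the adaptation (Lemma~\ref{lem:gain}):} Adding a linear-minus-logarithmic function of the gain to the squared deadzone error cancels the disturbance term exactly. A single differentiation then gives both the gain bound and convergence to the residual set.

\textit{3) No switching analysis (Theorem~\ref{thm:main}):} On the safe set, the correction made by the filter grows at most linearly with the gains, and the Lyapunov function grows at least linearly. Gronwall's inequality therefore bounds the gains in terms of the total activation time. The hypothesis on the number of activations is not needed.

Several parts of the argument are borrowed. From \cite{RG} we keep the backstepping dissipation inequality (Lemma~\ref{lem:diss}), the order in which the nominal states are bounded, and the Lipschitz and invariance arguments for the filter; all are proved again below. Complex space vectors and changes of frame are standard \cite{harnefors}. The idea of differentiating a squared deadzone error and integrating the gain-dependent terms against the update law comes from $\lambda$-tracking \cite{IR}, \cite[Sec.~1.1.2]{BIR}. Squared positive parts of Lyapunov functions also appear in \cite{CKW}, which includes an application to a scalar DADS loop. The function $s-\ln s$ is familiar from Volterra's predator--prey model. What we add is the combination of these devices into a function that suits the DADS inequality and tolerates the safety filter. The only outside result used, beyond elementary calculus and linear algebra, is the existence and continuation theorem for ordinary differential equations.

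\noindent\textbf{Notation.} We write $\mathbb R_+=[0,\infty)$ and $s^+=\max\{s,0\}$. A pair of $\rm dq$ components is identified with $w=w_{\rm d}+jw_{\rm q}\in\mathbb C$, whose conjugate is $w^*$. The index $\ell$ ranges over $\{\mathrm d,\mathrm q\}$. The Euclidean norm is $\|\cdot\|$ and the essential supremum norm is $\|\cdot\|_\infty$. Solutions are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:nom} and~\ref{sec:cbf} state the results without and with current limiting. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:con} closes the paper. Simulations of the controller can be found in \cite[Sec.~V]{RG}.

\section{Modeling of the Grid-Connected Inverter}\label{sec:model}

Let $v_{\rm c}$ be the PCC voltage, $i_{\rm t}$ the terminal current, and $i_{\rm g}$ the line current. The terminal voltage $v_{\rm t}$ is an unconstrained control input, and the grid voltage $v_{\rm g}$ is a disturbance. In the local frame, which rotates at the rate $\wb\omega$, the averaged model \cite[(1)--(6)]{RG} reads
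\begin{align}
\dot v_{\rm c}&=-j\wb\omega v_{\rm c}+\frac{\wb}{C_{\rm f}}(i_{\rm t}-i_{\rm g}),\label{vc}\\
\dot i_{\rm t}&=-j\wb\omega i_{\rm t}+\frac{\wb}{L_{\rm f}}(v_{\rm t}-v_{\rm c}-R_{\rm f}i_{\rm t}),\label{it}\\
\dot i_{\rm g}&=-j\wb\omega i_{\rm g}+\frac{\wb}{L}(v_{\rm c}-v_{\rm g}-Ri_{\rm g}).\label{ig}
\end{align}

\begin{asm}\label{asm:plant}
The constants $\wb,C_{\rm f},L_{\rm f},R_{\rm f},L,R$ are positive, and $v_{\rm g,d},v_{\rm g,q}\in L^\infty(\mathbb R_+;\mathbb R)$.
\end{asm}

The controller uses none of $R$, $L$, and $v_{\rm g}$.

\section{Grid-Forming Inverter Control}\label{sec:nom}

\subsection{Droop Relationships}

The active and reactive powers are given by $p+jq=v_{\rm c}i_{\rm g}^*$. They drive the filters
\begin{align}
\dot q_1&=q_2,\quad \dot q_2=-2\xi_{\rm q}\omega_{\rm qc}q_2-\omega_{\rm qc}^2\big(q_1-\sat_{\overline Q}(q)\big),\label{qf}\\
\dot p_1&=p_2,\quad \dot p_2=-2\xi_{\rm p}\omega_{\rm pc}p_2-\omega_{\rm pc}^2\big(p_1-\sat_{\overline P}(p)\big),\label{pf}
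\end{align}
where $\sat_m$ clips its argument to $[-m,m]$ and $\sat_\infty$ is the identity. The voltage reference, which is real, and the frequency are
\begin{equation}\label{droop}
v_{\rm c}^{\rm r}=V_0+K_{\rm Q}(Q_0-q_1),\quad
\omega=\omega_0+K_{\rm P}(P_0-p_1).
\end{equation}
The physical state is $\bx=(v_{\rm c},i_{\rm t},i_{\rm g},q_1,q_2,p_1,p_2)\in\mathbb R^{10}$. By \eqref{qf}--\eqref{droop}, the derivatives
\[
\dot\omega=-K_{\rm P}p_2,\qquad \dot v_{\rm c}^{\rm r}=-K_{\rm Q}q_2,\qquad \ddot v_{\rm c}^{\rm r}=-K_{\rm Q}\dot q_2
\]
are locally Lipschitz functions of $\bx$, and we treat them as such.

\subsection{DADS-BS Control Laws}

Define the errors $e_{\rm v}=v_{\rm c}-v_{\rm c}^{\rm r}$ and $e_{\rm i}=i_{\rm t}-i_{\rm t}^{\rm r}$, where
\begin{equation}\label{iref}
i_{\rm t}^{\rm r}=i_{\rm g}+jC_{\rm f}\omega v_{\rm c}+\frac{C_{\rm f}}{\wb}\big(\dot v_{\rm c}^{\rm r}-K_{\rm VC}e_{\rm v}\big).
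\end{equation}
The controller has two adaptive states $z_{\rm d},z_{\rm q}\in\mathbb R$. Put
\[
W_\ell=\tfrac12\big(e_{{\rm v},\ell}^2+e_{{\rm i},\ell}^2\big),\quad
Y_\ell=(W_\ell-\varepsilon)^+,\quad a_\ell=1+e^{z_\ell}.
\]
The DADS-BS voltage command and update law are
\begin{align}
v_{\rm t}^{\rm bs}&=v_{\rm c}+R_{\rm f}i_{\rm t}+\frac{L_{\rm f}}{\wb}(F+u),\label{law}\\
\dot z_\ell&=\Gamma_\ell e^{-z_\ell}Y_\ell,\quad\text{that is,}\quad \dot a_\ell=\Gamma_\ell Y_\ell,\label{adapt}
\end{align}
where
\begin{align}
F&=2j\wb\omega(i_{\rm t}-i_{\rm g})+C_{\rm f}\big(\wb\omega^2+j\dot\omega\big)v_{\rm c}\nonumber\\
&\quad-K_{\rm VC}e_{\rm i}+\frac{C_{\rm f}}{\wb}\big(\ddot v_{\rm c}^{\rm r}+K_{\rm VC}^2e_{\rm v}\big),\label{F}\\
u_\ell&=-\Big(K_{\rm CC}+\frac{a_\ell\wb^2}{4\mu_\ell}\big(1+i_{{\rm g},\ell}^2+v_{{\rm c},\ell}^2\big)\Big)e_{{\rm i},\ell}\nonumber\\
&\quad-\frac{\wb}{C_{\rm f}}e_{{\rm v},\ell}.\label{u}
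\end{align}
Taking real and imaginary parts gives exactly \cite[(16)--(25)]{RG}. Observe that $e_{\rm v}$, $e_{\rm i}$, $W_\ell$, $Y_\ell$, and $F$ are locally Lipschitz functions of $\bx$ alone.

\begin{asm}\label{asm:design}
The constants $K_{\rm VC}$, $K_{\rm CC}$, $\mu_\ell$, $\Gamma_\ell$, $\varepsilon$, $\omega_{\rm pc}$, $\omega_{\rm qc}$, $\xi_{\rm p}$, $\xi_{\rm q}$ are positive. The constants $\omega_0$, $V_0$, $P_0$, $Q_0$, $K_{\rm P}$, $K_{\rm Q}$ are real, and $\overline P,\overline Q\in(0,\infty]$.
\end{asm}

In \cite{RG} the damping ratios satisfy $\xi_{\rm p},\xi_{\rm q}>1$; positivity suffices here.

\subsection{Boundedness of States and Performance Guarantees}

The constants in Assumptions~\ref{asm:plant} and~\ref{asm:design} are fixed, and all bounding functions may depend on them. The arguments of these functions are the data
\begin{align*}
\bD'&=\big(\bx(0),\|v_{\rm g,d}\|_\infty,\|v_{\rm g,q}\|_\infty\big)\in\mathbb R^{10}\times\mathbb R_+^2,\\
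\bD&=\big(\bD',z_{\rm d}(0),z_{\rm q}(0)\big).
\end{align*}
We also set
\begin{equation}\label{kM}
k=\min\{K_{\rm VC},K_{\rm CC}\},\ \
M_\ell=\frac{\mu_\ell\big(1+R^2+\|v_{{\rm g},\ell}\|_\infty^2\big)}{L^2}.
\end{equation}
The next two statements are Theorems~1 and~2 of \cite{RG}.

\begin{thm}[Boundedness of states]\label{thm:bdd}
Let Assumptions~\ref{asm:plant} and~\ref{asm:design} hold with $\overline Q<\infty$, and apply $v_{\rm t}=v_{\rm t}^{\rm bs}$ with \eqref{adapt}. There is a continuous function $B_1\ge0$ with the following property. From every initial state the closed loop has a unique solution on $\mathbb R_+$, and for all $t\ge0$,
\begin{gather*}
\|\bx(t)\|\le B_1(\bD),\\
z_\ell(0)\le z_\ell(t)\le\lim_{s\to\infty}z_\ell(s)\le B_1(\bD).
\end{gather*}
\end{thm}

\begin{thm}[Performance guarantees]\label{thm:perf}
Under the hypotheses of Theorem~\ref{thm:bdd}, every solution satisfies
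\begin{equation}\label{transient}
e_{{\rm v},\ell}^2(t)\le2W_\ell(t)\le2e^{-2kt}W_\ell(0)+\frac{M_\ell}{k}
\end{equation}
for all $t\ge0$, and
\begin{equation}\label{residual}
\limsup_{t\to\infty}|e_{{\rm v},\ell}(t)|\le\sqrt{2\varepsilon}.
\end{equation}
\end{thm}

Both theorems are proved in Section~\ref{pf:nom}.

\section{Over-current Limiting with a Safety Filter}\label{sec:cbf}

\subsection{Locally Lipschitz Nominal Controllers}

Fix two more constants $I_{\max},c>0$. Let $h(\bx)=I_{\max}^2-|i_{\rm t}|^2$, and define
\begin{equation}\label{eta}
\eta(\bx,v)=\frac{2\wb}{L_{\rm f}}\operatorname{Re}\big(i_{\rm t}^*(v_{\rm c}+R_{\rm f}i_{\rm t}-v)\big)+c\,h(\bx).
\end{equation}
Equation \eqref{it} gives
\begin{equation}\label{hdot}
\dot h+ch=\eta(\bx,v_{\rm t}).
\end{equation}
Given a nominal command $v_{\rm t}^{\rm n}$, the safety filter of \cite{RG} applies the point of $\{v\in\mathbb C:\eta(\bx,v)\ge0\}$ nearest to $v_{\rm t}^{\rm n}$. This set is a half-plane if $i_{\rm t}\ne0$. It is all of $\mathbb C$ if $i_{\rm t}=0$, because then $\eta=cI_{\max}^2>0$. With $\eta^{\rm n}=\eta(\bx,v_{\rm t}^{\rm n})$, the nearest point is
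\begin{equation}\label{filter}
v_{\rm t}=\begin{cases}
v_{\rm t}^{\rm n},&\eta^{\rm n}\ge0,\\[2pt]
v_{\rm t}^{\rm n}+\dfrac{L_{\rm f}}{2\wb}\dfrac{\eta^{\rm n}}{|i_{\rm t}|^2}\,i_{\rm t},&\eta^{\rm n}<0.
\end{cases}
\end{equation}
The following statement is Theorem~4 of \cite{RG}.

\begin{thm}[Safety for a general nominal law]\label{thm:safe}
Let Assumptions~\ref{asm:plant} and~\ref{asm:design} hold, and apply \eqref{filter} with $v_{\rm t}^{\rm n}$ a locally Lipschitz function of $\bx$. There is a continuous function $B_2\ge0$, independent of the nominal law, with the following property. If $|i_{\rm t}(0)|\le I_{\max}$, then the closed loop has a unique solution on $\mathbb R_+$, and for all $t\ge0$,
\begin{equation}\label{safe}
|i_{\rm t}(t)|\le I_{\max},\qquad\|\bx(t)\|\le B_2(\bD').
\end{equation}
\end{thm}

Section~\ref{pf:safe} contains the proof.

\subsection{Safe DADS-BS Control}

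Along a solution, let $\chi(t)=1$ if $\eta^{\rm n}(t)<0$, and $\chi(t)=0$ otherwise. The time for which the filter has been active up to $t$ is
\[
T_\eta(t)=\int_0^t\chi(s)\,ds.
\]

\begin{thm}[Safety and gain bounds for DADS-BS]\label{thm:main}
Let Assumptions~\ref{asm:plant} and~\ref{asm:design} hold, and apply \eqref{filter} with $v_{\rm t}^{\rm n}=v_{\rm t}^{\rm bs}$ and \eqref{adapt}. There are continuous functions $Z,\Lambda\ge0$ with the following property. From every initial state with $|i_{\rm t}(0)|\le I_{\max}$, the closed loop has a unique solution on $\mathbb R_+$. For all $t\ge0$ it satisfies \eqref{safe} and
\begin{equation}\label{zmain}
z_\ell(0)\le z_\ell(t)\le Z(\bD)+\Lambda(\bD')\,T_\eta(t).
\end{equation}
If $T_\eta(\infty)<\infty$ along this solution, then \eqref{residual} holds and
\begin{equation}\label{zlim}
z_\ell(t)\le\lim_{s\to\infty}z_\ell(s)\le Z(\bD)+\Lambda(\bD')\,T_\eta(\infty).
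\end{equation}
\end{thm}

Section~\ref{pf:main} contains the proof.

\begin{rem}
Theorem~\ref{thm:main} includes Proposition~1 and Theorem~5 of \cite{RG}. Assumption~3 of that paper asks for at most $N_{\boldsymbol\Omega}<\infty$ activations, of total length $T_\eta(\infty)\le T_{\boldsymbol\Omega}<\infty$. The conclusion there is a gain bound $B_{3,\boldsymbol\Omega}(\bD,N_{\boldsymbol\Omega},T_{\boldsymbol\Omega})$. By \eqref{zlim} one may take $B_{3,\boldsymbol\Omega}=Z+\Lambda T_{\boldsymbol\Omega}$, which is continuous and does not involve $N_{\boldsymbol\Omega}$.
\end{rem}

\section{Proofs}\label{sec:proofs}

We use the following standard fact \cite[App.~C]{sontag}. Suppose that the right-hand side of a differential equation on $\mathbb R^n$ is a locally Lipschitz function of the state plus an $L^\infty$ function of time. Then each initial state has a unique maximal solution on an interval $[0,t_{\max})$, and this solution is unbounded if $t_{\max}<\infty$.

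Call a signal \emph{$\bD$-bounded} if its essential supremum norm on $[0,t_{\max})$ is at most a continuous function of $\bD$, and define \emph{$\bD'$-bounded} likewise. These properties are preserved by every continuous map $\Phi$ between Euclidean spaces, since $r\mapsto\max_{\|\by\|\le r}\|\Phi(\by)\|$ is continuous and nondecreasing.

\subsection{Auxiliary Lemmas}

\begin{lem}[Rotation does not affect linear bounds]\label{lem:lin}
For each Hurwitz matrix $\bH$ there is a constant $\gamma$ such that, for every continuous real function $\nu$ and every $\bff\in L^\infty$ on $[0,t_{\max})$, each complex solution of
\[
\dot\by=\bH\by-j\nu(t)\by+\bff(t)
\]
satisfies $\|\by(t)\|\le\gamma\big(\|\by(0)\|+\|\bff\|_\infty\big)$.
\end{lem}

\begin{proof}
Let $\theta(t)=\int_0^t\nu$. The vector $\boldsymbol w=e^{j\theta}\by$ has the same norm as $\by$ and solves $\dot{\boldsymbol w}=\bH\boldsymbol w+e^{j\theta}\bff$. Choose $m,\lambda>0$ with $\|e^{\bH t}\|\le me^{-\lambda t}$. Variation of constants gives $\|\boldsymbol w(t)\|\le m\|\by(0)\|+(m/\lambda)\|\bff\|_\infty$.
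\end{proof}

A real $2\times2$ matrix with negative trace and positive determinant is Hurwitz. The lemma therefore applies to the following subsystems.

(a) \emph{Each power filter.} For \eqref{qf}, take $\by=(q_1,q_2)$, $\nu=0$, and
\[
\bH=\begin{bmatrix}0&1\\-\omega_{\rm qc}^2&-2\xi_{\rm q}\omega_{\rm qc}\end{bmatrix},\quad
\bff=\begin{bmatrix}0\\\omega_{\rm qc}^2\sat_{\overline Q}(q)\end{bmatrix}.
\]
The filter \eqref{pf} has the same form.

(b) \emph{The line} \eqref{ig}. Take $\by=i_{\rm g}$, $\nu=\wb\omega$, $\bH=-\wb R/L$, and $\bff=\wb(v_{\rm c}-v_{\rm g})/L$.

(c) \emph{The capacitor and the line} \eqref{vc}, \eqref{ig}. Take $\by=(v_{\rm c},i_{\rm g})$, $\nu=\wb\omega$, and
\[
\bH=\wb\begin{bmatrix}0&-1/C_{\rm f}\\1/L&-R/L\end{bmatrix},\quad
\bff=\wb\begin{bmatrix}i_{\rm t}/C_{\rm f}\\-v_{\rm g}/L\end{bmatrix}.
\]
Neither (b) nor (c) requires a bound on $\omega$.

The next two lemmas concern a solution of \eqref{vc}--\eqref{droop} and \eqref{adapt} on $[0,t_{\max})$, under any continuous input $v_{\rm t}$. We measure the departure from the DADS-BS command by
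\[
\Delta=\frac{\wb}{L_{\rm f}}\big(v_{\rm t}-v_{\rm t}^{\rm bs}\big).
\]

\begin{lem}[Dissipation]\label{lem:diss}
With $k$ and $M_\ell$ as in \eqref{kM},
\begin{equation}\label{diss}
\dot W_\ell\le-2kW_\ell+\frac{M_\ell}{a_\ell}+e_{{\rm i},\ell}\Delta_\ell.
\end{equation}
\end{lem}

\begin{proof}
Substituting $i_{\rm t}=i_{\rm t}^{\rm r}+e_{\rm i}$ and \eqref{iref} into \eqref{vc} gives
\begin{equation}\label{ev}
\dot e_{\rm v}=-K_{\rm VC}e_{\rm v}+\frac{\wb}{C_{\rm f}}e_{\rm i}.
\end{equation}
Differentiate \eqref{iref}, and use \eqref{vc}, \eqref{ev}, and \eqref{F}:
\begin{align*}
\frac{d}{dt}(i_{\rm t}^{\rm r}-i_{\rm g})
&=jC_{\rm f}(\dot\omega v_{\rm c}+\omega\dot v_{\rm c})+\frac{C_{\rm f}}{\wb}\big(\ddot v_{\rm c}^{\rm r}-K_{\rm VC}\dot e_{\rm v}\big)\\
&=F-j\wb\omega(i_{\rm t}-i_{\rm g}).
\end{align*}
Put $w=\wb(v_{\rm g}+Ri_{\rm g}-v_{\rm c})/L$. By \eqref{it}, \eqref{ig}, and \eqref{law},
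\[
\frac{d}{dt}(i_{\rm t}-i_{\rm g})=F-j\wb\omega(i_{\rm t}-i_{\rm g})+u+w+\Delta.
\]
Subtraction yields $\dot e_{\rm i}=u+w+\Delta$. Now let $\rho_\ell=\wb|e_{{\rm i},\ell}|(1+i_{{\rm g},\ell}^2+v_{{\rm c},\ell}^2)^{1/2}$. By \eqref{ev} and \eqref{u}, the terms in $e_{{\rm v},\ell}e_{{\rm i},\ell}$ cancel in $\dot W_\ell$, and
\[
\dot W_\ell\le-2kW_\ell-\frac{a_\ell\rho_\ell^2}{4\mu_\ell}+e_{{\rm i},\ell}w_\ell+e_{{\rm i},\ell}\Delta_\ell.
\]
The Cauchy--Schwarz inequality for $(1,i_{{\rm g},\ell},v_{{\rm c},\ell})$ and $(v_{{\rm g},\ell},R,-1)$, followed by completion of a square, gives
\[
e_{{\rm i},\ell}w_\ell\le\rho_\ell\sqrt{M_\ell/\mu_\ell}\le\frac{a_\ell\rho_\ell^2}{4\mu_\ell}+\frac{M_\ell}{a_\ell}.\qedhere
\]
\end{proof}

We now introduce the Lyapunov function
\begin{equation}\label{U}
U=\sum_\ell\Big(\frac{\Gamma_\ell}{2}Y_\ell^2+2k\varepsilon a_\ell-M_\ell\ln\frac{k\varepsilon a_\ell}{M_\ell}\Big).
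\end{equation}
It is well defined because $M_\ell>0$. The inequality $\ln s\le s$ shows that
\begin{equation}\label{Ulow}
U\ge k\varepsilon(a_{\rm d}+a_{\rm q}).
\end{equation}
Hence $Z(\bD):=\ln\big(U(0)/(k\varepsilon)\big)$ is a positive continuous function of $\bD$.

\begin{lem}[Gain bound and convergence]\label{lem:gain}
Suppose that, for some locally integrable $\beta\ge0$,
\begin{equation}\label{hyp}
\sum_\ell\Gamma_\ell Y_\ell e_{{\rm i},\ell}\Delta_\ell\le k\varepsilon\,\beta(t)\,(a_{\rm d}+a_{\rm q}).
\end{equation}
Then, on $[0,t_{\max})$,
\begin{equation}\label{zbound}
z_\ell(0)\le z_\ell(t)\le Z(\bD)+\int_0^t\beta.
\end{equation}
If also $t_{\max}=\infty$ and $\int_0^\infty\beta<\infty$, then each $z_\ell$ converges monotonically to a finite limit, and \eqref{residual} holds.
\end{lem}

\begin{proof}
The map $s\mapsto\frac12(s^+)^2$ is $C^1$ with derivative $s^+$. Using $\dot a_\ell=\Gamma_\ell Y_\ell$, then \eqref{diss} and $Y_\ell(W_\ell-\varepsilon)=Y_\ell^2$, and finally \eqref{hyp} and \eqref{Ulow}, we obtain
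\begin{align*}
\dot U&=\sum_\ell\Gamma_\ell Y_\ell\Big(\dot W_\ell+2k\varepsilon-\frac{M_\ell}{a_\ell}\Big)\\
&\le\sum_\ell\Gamma_\ell\big(-2kY_\ell^2+Y_\ell e_{{\rm i},\ell}\Delta_\ell\big)\le\beta U.
\end{align*}
Thus the positive function $U(t)\exp(-\int_0^t\beta)$ is nonincreasing. Since $k\varepsilon e^{z_\ell}\le U$ and $\dot z_\ell\ge0$, this proves \eqref{zbound}.

Under the additional hypotheses, the same monotonicity shows that $U$ has a finite limit. So does each $a_\ell\ge1$, being nondecreasing and bounded. By \eqref{U}, the sum $\sum_\ell\Gamma_\ell Y_\ell^2$ has a limit as well. This limit is zero, because $\sum_\ell\Gamma_\ell Y_\ell=\dot a_{\rm d}+\dot a_{\rm q}$ is integrable and therefore tends to zero along some sequence $t_n\to\infty$. Hence $Y_\ell\to0$, and \eqref{residual} follows from $e_{{\rm v},\ell}^2\le2W_\ell\le2\varepsilon+2Y_\ell$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:bdd} and \ref{thm:perf}}\label{pf:nom}

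The feedback is locally Lipschitz, so there is a unique maximal solution. Here $\Delta=0$ and $a_\ell(t)\ge a_\ell(0)>1$. Integrating \eqref{diss} gives
\begin{equation}\label{Wbound}
W_\ell(t)\le e^{-2kt}W_\ell(0)+\frac{M_\ell}{2ka_\ell(0)}.
\end{equation}
This implies \eqref{transient}, and it shows that $e_{\rm v}$ and $e_{\rm i}$ are $\bD$-bounded. The following signals are then $\bD$-bounded in turn:
\begin{enumerate}
\item $q_1,q_2$, by Lemma~\ref{lem:lin} for (a), since $\overline Q<\infty$;
\item $v_{\rm c}=v_{\rm c}^{\rm r}+e_{\rm v}$, by \eqref{droop};
\item $i_{\rm g}$, by Lemma~\ref{lem:lin} for (b);
\item $p_1,p_2$, by Lemma~\ref{lem:lin} for (a), since $|\sat_{\overline P}(p)|\le|v_{\rm c}||i_{\rm g}|$;
\item $i_{\rm t}=i_{\rm t}^{\rm r}+e_{\rm i}$, by \eqref{droop} and \eqref{iref}.
\end{enumerate}
So $\bx$ is $\bD$-bounded. Lemma~\ref{lem:gain} with $\beta=0$ gives $z_\ell(0)\le z_\ell(t)\le Z(\bD)$. Therefore $t_{\max}=\infty$, and we may take for $B_1$ the maximum of $Z$ and the bound on $\|\bx\|$. The last part of Lemma~\ref{lem:gain} gives the convergence of $z_\ell$ and \eqref{residual}.\hfill$\square$

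\subsection{Proof of Theorem \ref{thm:safe}}\label{pf:safe}

The map $(\bx,v_{\rm t}^{\rm n})\mapsto v_{\rm t}$ in \eqref{filter} is locally Lipschitz. Indeed, it equals $v_{\rm t}^{\rm n}$ on $\{\eta^{\rm n}>0\}$, and it equals
\[
v_{\rm t}^{\rm n}+\frac{L_{\rm f}\min\{\eta^{\rm n},0\}}{2\wb|i_{\rm t}|^2}\,i_{\rm t}
\]
on $\{i_{\rm t}\ne0\}$. These two open sets cover the whole space. Hence there is a unique maximal solution.

The filter ensures $\eta(\bx,v_{\rm t})\ge0$. By \eqref{hdot}, $e^{ct}h$ is nondecreasing, so $|i_{\rm t}|\le I_{\max}$ on $[0,t_{\max})$. Lemma~\ref{lem:lin} for (c) shows that $v_{\rm c}$ and $i_{\rm g}$ are $\bD'$-bounded. So are $p$ and $q$, and then $p_1,p_2,q_1,q_2$ by Lemma~\ref{lem:lin} for (a). This proves \eqref{safe} on $[0,t_{\max})$, and hence $t_{\max}=\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The filtered feedback is locally Lipschitz in $(\bx,z_{\rm d},z_{\rm q})$, so there is a unique maximal solution. The derivation of \eqref{safe} used no property of the input other than $\eta(\bx,v_{\rm t})\ge0$. Thus \eqref{safe} holds on $[0,t_{\max})$.

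By \eqref{eta}, $\eta(\bx,v_{\rm c}+R_{\rm f}i_{\rm t})=c\,h(\bx)\ge0$, so the voltage $v_{\rm c}+R_{\rm f}i_{\rm t}$ satisfies the filter constraint. The nearest point $v_{\rm t}$ is at least as close to $v_{\rm t}^{\rm bs}$ as this voltage is, and $v_{\rm t}=v_{\rm t}^{\rm bs}$ when $\chi=0$. In view of \eqref{law},
\[
|\Delta|\le\chi\,|F+u|.
\]
By \eqref{F} and \eqref{u}, $F+u$ is affine in $(a_{\rm d},a_{\rm q})$, with coefficients continuous in $\bx$. Also $a_\ell\ge1$, and $Y_\ell e_{{\rm i},\ell}$ is a continuous function of $\bx$. Hence there is a continuous $G:\mathbb R^{10}\to\mathbb R_+$ such that
\[
\sum_\ell\Gamma_\ell Y_\ell e_{{\rm i},\ell}\Delta_\ell\le\chi\,G(\bx)\,(a_{\rm d}+a_{\rm q}).
\]
Since $\bx$ is $\bD'$-bounded, $G(\bx(t))\le k\varepsilon\Lambda(\bD')$ for some continuous $\Lambda\ge0$. So \eqref{hyp} holds with $\beta=\Lambda(\bD')\chi$, and \eqref{zbound} becomes \eqref{zmain}. As $T_\eta(t)\le t$, the gains cannot escape in finite time, and $t_{\max}=\infty$. If $T_\eta(\infty)<\infty$, then $\beta$ is integrable, and the last part of Lemma~\ref{lem:gain} gives \eqref{zlim} and \eqref{residual}.\hfill$\square$

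\medskip
All four theorems are now proved. The two remarks below are complements.

\begin{rem}[Some activation hypothesis is needed]
Take $\bx(0)=0$, $v_{\rm g}\equiv0$, and $|V_0+K_{\rm Q}Q_0|>\sqrt{2\varepsilon}$ in Theorem~\ref{thm:main}. Lemma~\ref{lem:lin} gives $\|(v_{\rm c},i_{\rm g})\|\le CI_{\max}$ and $|q_1|\le CI_{\max}^2$, with $C$ independent of $I_{\max}$. For small $I_{\max}$ it follows that $\inf_t|e_{\rm v,d}(t)|>\sqrt{2\varepsilon}$. Then $z_{\rm d}\to\infty$ by \eqref{adapt}, and $T_\eta(\infty)=\infty$ by \eqref{zmain}. A permanent fault can therefore make a gain diverge, which is why we impose $T_\eta(\infty)<\infty$ on one trajectory at a time.
\end{rem}

\begin{rem}[Explicit nominal gain bounds]
The bound $Z$ does not depend on $\Gamma_{\rm d},\Gamma_{\rm q}$ when $W_{\rm d}(0),W_{\rm q}(0)\le\varepsilon$. The discussion after \cite[Thm.~1]{RG} records a different bound for the nominal loop. With $\bar a_\ell=\max\{a_\ell(0),M_\ell/(2k\varepsilon)\}$, it reads
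\[
a_\ell(t)\le\bar a_\ell+\frac{\Gamma_\ell}{2k}\Big(W_\ell(0)+\frac{M_\ell}{2ka_\ell(0)}-\varepsilon\Big)^+.
\]
If this particular formula is wanted, the threshold argument of \cite{KK,KKbook} supplies it. There is nothing to prove unless $a_\ell(t_0)=\bar a_\ell$ for some $t_0$. For $t\ge t_0$, \eqref{diss} gives $\dot W_\ell\le-2k(W_\ell-\varepsilon)$, so $Y_\ell(t)\le e^{-2k(t-t_0)}Y_\ell(t_0)$. Integrating \eqref{adapt} and bounding $Y_\ell(t_0)$ by \eqref{Wbound} yields the formula.
\end{rem}

\section{Conclusions}\label{sec:con}

The guarantees of Rathnayake and Geng for DADS-BS grid-forming control follow from their dissipation and barrier inequalities, one estimate for Hurwitz systems, and the Lyapunov function \eqref{U}. The nominal loop (Theorems~\ref{thm:bdd} and~\ref{thm:perf}) and the current-limited loop (Theorem~\ref{thm:main}) are the cases $\beta=0$ and $\beta=\Lambda\chi$ of the inequality $\dot U\le\beta U$. For trajectories that start within the current limit, the adaptive states $z_{\rm d},z_{\rm q}$ grow at most linearly with the time spent in current limiting. When that time is finite, they converge and practical voltage regulation is recovered, however often the filter is activated.

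\end{document}
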